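# The Convergence Rate of Piecewise Convexification for Regular Bilevel Programs Is Diophantine

Claude

*Autonomous unpublished manuscript*

**Abstract** The piecewise convexification method cuts the box of a nonconvex follower into $N$ pieces and places a convex follower on each piece. We determine how fast the global solutions of these relaxations converge. We assume smooth data, a fixed convexification parameter, and a unique nondegenerate solution at which the follower's minimizers are interior. Let $m$ be the number of follower variables, and let $r$ be the number of directions in which the leader can move the response along the active constraints, with $1\le r<m$. For cubes of edge $h=2^{-j}$ and almost every such program, the error is $h^{m/(2m-r)}$ up to logarithmic factors. For Baire generic data, however, the elementary bound $O(\sqrt h)$ cannot be improved. Thin boxes do better than cubes. Under a transversality condition and for a large enough convexification parameter, they give the error $O(N^{-2/(3m-r)})$. No product subdivisions fixed in advance guarantee a larger exponent.

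**Keywords** Bilevel programs · Piecewise convexification · Rate of convergence · Diophantine approximation

**Mathematics Subject Classification** 90C26 · 90C31 · 11H31

## 1 Introduction

We study the bilevel program

$$\min_{x,y}F(x,y)\quad\text{s.t. }G(x)\le0,\ y\in\psi(x),\tag{1}$$

where $\psi(x)$ is the set of global solutions of

$$\min_y f(x,y)\quad\text{s.t. }y\in Y:=[0,1]^m.\tag{2}$$

The functions $F,f,G$ are $C^\infty$, the set $X=\{x\in\mathbb R^n:G(x)\le0\}$ is compact, and $f(x,\cdot)$ may be nonconvex.

In this situation (2) cannot be replaced by its Karush-Kuhn-Tucker (KKT) conditions [12]. It can be replaced by $f(x,y)\le\varphi(x)$, where $\varphi$ is its optimal value function [14]. That constraint is implicit and violates the usual constraint qualifications [17].

Li [11] approximates $\varphi$ with the $\alpha$BB technique [1], following work on semi-infinite programs [7, 15]. Let $\Upsilon=\{Y^1,\dots,Y^N\}$ be a subdivision of $Y$ into boxes with barycenters $b_k$ and longest edge $h$. Fix $\rho>0$ such that $\nabla^2_{yy}f+\rho I\succ0$ on $X\times Y$. The $\alpha$BB underestimator of $f(x,\cdot)$ on $Y^k$ is minimized at

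$$z_k(x)=\operatorname*{argmin}_{z\in Y^k}\Big\{f(x,z)+\frac\rho2|z-b_k|^2\Big\},\tag{3}$$

and (1) is relaxed to

$$\min_{x\in X,\ y\in Y}F(x,y)\quad\text{s.t. }f(x,y)\le\varphi_\Upsilon(x):=\min_kf(x,z_k(x)).\tag{4}$$

The KKT conditions of (3) turn (4) into a program with equilibrium constraints. We also allow $\rho=\infty$, which means $z_k=b_k$. This is plain discretization of the follower, the idea underlying [8, 13].

Li proves that global solutions of (4) accumulate at solutions of (1) as $h\to0$. We ask *how fast they converge, and which shape of box makes them converge fastest*.

The closest quantitative results that we know are the following. Still [16] gives rates for discretized ordinary and generalized semi-infinite programs in terms of the mesh size and the order of the minimizer. Jiang et al. [8] bound the error of a discretized value function and compare objective values with those of an $\epsilon$-relaxation of (1). At a regular solution (Definition 2.1), the standard quadratic growth argument [5] gives the error $O(\sqrt h)$; see Corollary 3.1. In these bounds the power of $h$ does not depend on the dimensions.

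The true power does. The feasible set of (4) is a tube of oscillating width around the graph of the follower's response. The leader gains by steering the response to a point where the tube is widest, and for cubes such points form finitely many translates of a lattice. If the response can be moved in only $r<m$ directions, reaching one of them is a problem of Diophantine approximation. For regular programs with $1\le r<m$ we prove the following rates.

| Subdivision | Scope | Error of the solution |
|---|---|---|
| Dyadic cubes | almost all data (Theorem 4.2) | $N^{-1/(2m-r)+o(1)}$ |
| Dyadic cubes | Baire generic data, along a subsequence (Theorem 4.3) | $N^{-1/(2m)+o(1)}$ |
| Thin boxes | transversal data, large $\rho$ (Theorem 4.4) | $O(N^{-2/(3m-r)})$ |

The last exponent is the largest of the three, and it is optimal among product subdivisions fixed in advance (Theorem 4.5 and Corollary 4.2).

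Our number theoretic tools are known. Rescaling a lattice differently in tangent and normal directions and passing to its dual is a standard way to study lattice points near a curved set [3, 4, 10]. To our knowledge, the reduction of (4) to such a question and the rates above are new.

Section 2 collects definitions and tools. Section 3 reduces (4) to a single gap function. Section 4 proves the rates, and Section 5 works out an example.

## 2 Preliminaries

We write $\zeta$ and $\zeta_\Upsilon$ for the optimal values of (1) and (4), so that $\zeta_\Upsilon\le\zeta$. The letters $c,C$ denote positive constants that may depend on the program and on $\rho$, but not on $\Upsilon$. For $\rho=\infty$ we put $1/\rho=0$.

### 2.1 Regular Programs

**Definition 2.1** Program (1) is *regular* if the following conditions hold.

(R1) It has a unique global solution $(x^*,y^*)$.

(R2) The set $\psi(x^*)=\{y^0=y^*,y^1,\dots,y^p\}$ lies in the interior of $Y$, and $\nabla^2_{yy}f(x^*,y^i)\succ0$ for all $i$.

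(R3) Let $y^i(x)$ be the smooth local minimizer that continues $y^i$. Put $f_i(x)=f(x,y^i(x))$ and $y(x)=y^0(x)$. In the reduced problem

$$\min_x\eta(x):=F(x,y(x))\quad\text{s.t. }-G(x)\ge0,\quad f_i(x)-f_0(x)\ge0\ \ (1\le i\le p),\tag{5}$$

the active gradients at $x^*$ are linearly independent, and strict complementarity and the second order sufficient condition hold.

(R4) The vector $g:=\nabla_yF(x^*,y^*)$ is nonzero.

Local reductions such as (5) are classical [9, 12]. The definition allows ties between distant minimizers, as in Mirrlees' problem. Put

$$H=\nabla^2_{yy}f(x^*,y^*),\qquad|w|_H=(w^\top Hw)^{1/2},\qquad\gamma=(g^\top H^{-1}g)^{1/2}>0.$$

Near $x^*$ we use coordinates $(t,s)\in\mathbb R^d\times\mathbb R^{n-d}$ centered at $x^*$, where $s$ lists the active constraint functions of (5). If $s^-$ denotes the negative part of $s$, then (R3) gives

$$c(|t|^2+|s|)-C|s^-|\le\eta(x)-\zeta\le C(|t|^2+|s|).\tag{6}$$

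**Definition 2.2** The *response space* $E\subseteq\mathbb R^m$ is the range of $\partial y/\partial t$ at $x^*$, and $r=\dim E$.

Let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$, and put $[v]=(|Pv|^2+|P^\perp v|)^{1/2}$. Taylor's formula gives

$$[y(x)-y^*]^2\le C(|t|^2+|s|).\tag{7}$$

### 2.2 Lattices and Random Subspaces

We use the transference theorem [2]. Let $A$ be an invertible symmetric $m\times m$ matrix with $|A^{-1}\xi|\ge1/\lambda$ for all $\xi\in\mathbb Z^m\setminus\{0\}$. Then

$$\min_{\xi\in\mathbb Z^m}|A(\xi+v)|\le m\lambda\quad\text{for every }v\in\mathbb R^m.\tag{8}$$

For $1\le r<m$, let $\mathrm{Gr}$ be the manifold of $r$-dimensional subspaces $E\subset\mathbb R^m$, with its invariant probability measure. For $v\ne0$,

$$\Pr(|Pv|\le\epsilon|v|)\le C\epsilon^r,\qquad\Pr(|P^\perp v|\le\epsilon|v|)\le C\epsilon^{m-r}.\tag{9}$$

This follows by fixing $E$ and taking $v$ uniformly distributed on a sphere.

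## 3 Reduction of the Relaxed Problem

In this section (1) is regular, and $\Upsilon$ is any subdivision with sufficiently small $h$.

### 3.1 The Gap Function

For a box $Q$ with barycenter $b$ and for $u\in\mathbb R^m$, define

$$w_Q(u)=\operatorname*{argmin}_{w\in Q-u}\Big\{\frac12|w|_H^2+\frac\rho2|u+w-b|^2\Big\},\qquad D_\Upsilon(u)=\min_{Q\in\Upsilon}|w_Q(u)|_H.\tag{10}$$

For $\rho=\infty$ we put $w_Q(u)=b-u$. The optimality condition in (10) reads

$$u+w=\Pi_Q(b-Hw/\rho),\tag{11}$$

where $\Pi_Q$ is the Euclidean projection. For $u\in Y$, comparison with a box containing $u$ shows that $D_\Upsilon(u)\le Ch$. Hence only boxes within distance $Ch$ of $u$ can attain the minimum.

**Lemma 3.1**

(a) The maps $w_Q$ and $D_\Upsilon$ are Lipschitz, with constants independent of $Q$ and $\Upsilon$.

(b) Each $w_Q$ is piecewise affine and injective.

(c) Suppose that $H=I$ and that $Q$ has edges $\ell_i$. Then, with $\theta=(1+1/\rho)^{-1}$,
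$$|w_Q(u)_i|=\max\{\theta|u_i-b_i|,\ |u_i-b_i|-\ell_i/2\}.$$

**Proof** The case $\rho=\infty$ is immediate. Otherwise $u+w_Q(u)$ is the projection of $(H+\rho I)^{-1}(Hu+\rho b)$ onto $Q$ in the norm defined by $H+\rho I$. This gives (a) and (c), and shows that $w_Q$ is piecewise affine. By (11), $w$ determines $u$. □

### 3.2 Perturbation Analysis

Choose a closed ball $V\subset\operatorname{int}Y$ around $y^*$ on which $\nabla_{yy}^2f(x^*,\cdot)\succ0$. Let $V'$ be the concentric ball of half the radius. For $x$ in a small neighborhood $U$ of $x^*$, the function $f(x,\cdot)$ is uniformly strongly convex on $V$, we have $y(x)\in V'$, and

$$f(x,z)\ge\min\{f_0(x)+c,\ f_1(x),\dots,f_p(x)\}\quad\text{for }z\in Y\setminus V'.\tag{12}$$

For $x\in U$ put

$$R(x)=\min_{Y^k\subseteq V}\big(2f(x,z_k(x))-2f_0(x)\big)^{1/2},\qquad S(x)=\{y\in V:f(x,y)\le f_0(x)+R(x)^2/2\}.$$

**Lemma 3.2** Let $x\in U$ and $\epsilon=h(h+|x-x^*|)$. Then $R(x)\le Ch$, the set $S(x)$ lies within $Ch$ of $y(x)$, and

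$$\min_{y\in S(x)}F(x,y)=\eta(x)-\gamma D_\Upsilon(y(x))+O(\epsilon).$$

**Proof** Let $u=y(x)$. A box containing $u$ gives $R\le Ch$. By strong convexity, $S(x)$ and every box attaining $R$ lie within $Ch$ of $u$. For $|w|\le Ch$,

$$\begin{aligned}\nabla_yf(x,u+w)&=Hw+O(\epsilon),\\ \big(2f(x,u+w)-2f_0(x)\big)^{1/2}&=|w|_H+O(\epsilon),\\ F(x,u+w)&=\eta(x)+\langle g,w\rangle+O(\epsilon).\end{aligned}\tag{13}$$

Let $Y^k$ lie within $Ch$ of $u$. For $\rho<\infty$, the points $z_k(x)-u$ and $w_{Y^k}(u)$ solve variational inequalities on $Y^k-u$. The two operators differ by $O(\epsilon)$, and the second is strongly monotone. So the two points differ by $O(\epsilon)$. For $\rho=\infty$ they coincide. In both cases $R=D_\Upsilon(u)+O(\epsilon)$.

By (13), the set $S(x)-u$ lies between the $H$-balls of radii $\max\{R-C\epsilon,0\}$ and $R+C\epsilon$. The minimum of $\langle g,\cdot\rangle$ on the $H$-ball of radius $R$ is $-\gamma R$, and the formula follows. □

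From now on $(\hat x,\hat y)$ denotes an arbitrary global solution of (4), and

$$\mathrm{err}=|\hat x-x^*|+|\hat y-y^*|.$$

**Proposition 3.1** (a) For all $v\in E$ with $|v|\le c$,

$$\zeta_\Upsilon\le\zeta-\gamma D_\Upsilon(y^*+v)+C(|v|^2+h^2).\tag{14}$$

(b) We have $\hat x\in U$. Let $(\hat t,\hat s)$ be its coordinates, $\sigma=(|\hat t|^2+|\hat s|)^{1/2}$ and $\hat u=y(\hat x)$. Then $|\hat y-\hat u|\le Ch$, $\mathrm{err}\le C(\sigma+h)$, and

$$\zeta_\Upsilon\ge\zeta-\gamma D_\Upsilon(\hat u)+c\sigma^2-Ch^2.\tag{15}$$

**Proof** (a) Choose $t$ with $(\partial y/\partial t)(x^*)\,t=v$ and $|t|\le C|v|$. Let every component of $s$ equal $Kh^2$, where $K$ is a constant such that $R^2/2\le Kh^2$ on $U$. The corresponding point $x$ lies in $X$, and $y(x)=y^*+v+O(|v|^2+h^2)$.

A box that is not contained in $V$ misses $V'$. By (12), it satisfies $f(x,z_k(x))\ge f_0(x)+Kh^2$. Hence $\{x\}\times S(x)$ is feasible for (4). Now apply Lemma 3.2, (6) and Lemma 3.1(a).

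(b) On $X$ we have $\varphi\le\varphi_\Upsilon\le\varphi+Ch$. Since $\zeta_\Upsilon\le\zeta$, compactness and (R1) imply that $(\hat x,\hat y)\to(x^*,y^*)$ as $h\to0$. Thus $\hat x\in U$ and $\hat y\in S(\hat x)$, which gives the first two estimates.

A box containing $y^i(\hat x)$ shows that $f_0(\hat x)\le f(\hat x,\hat y)\le f_i(\hat x)+Ch^2$. Therefore $|\hat s^-|\le Ch^2$. Lemma 3.2 and (6) now give (15) with an additional term $-Ch\sigma$, which Young's inequality absorbs. □

**Corollary 3.1** We have $0\le\zeta-\zeta_\Upsilon\le Ch$ and $\mathrm{err}\le C\sqrt h$. If $d=0$, then $\mathrm{err}\le Ch$.

**Proof** By (15), $\zeta-\zeta_\Upsilon+c\sigma^2\le Ch$. If $d=0$, then $|\hat x-x^*|\le C\sigma^2$. □

## 4 Subdivisions and Convergence Rates

### 4.1 Cubes

Let $\Upsilon$ consist of cubes of edge $h$, where $1/h$ is an integer. Let $D$ be the function (10) for the tiling of $\mathbb R^m$ by the cubes $\xi+[0,1]^m$, $\xi\in\mathbb Z^m$. It is $\mathbb Z^m$-periodic and depends only on $H$ and $\rho$. By scaling, $D_\Upsilon(u)=hD(u/h)$ on $V$ for small $h$. Put

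$$\mu=\max D,\qquad\mathcal U=\{u:D(u)=\mu\}.$$

We call the points of $h\mathcal U$ *holes*. For $\rho=\infty$ they are the deep holes, in the sense of [6], of the grid of barycenters in the norm $|\cdot|_H$.

**Lemma 4.1** We have $\mu>0$, the set $\mathcal U$ is a finite union of cosets of $\mathbb Z^m$, and

$$c\operatorname{dist}(u,\mathcal U)\le\mu-D(u)\le C\operatorname{dist}(u,\mathcal U).\tag{16}$$

**Proof** Let $a\in\mathcal U$ and $|v|=1$. By Lemma 3.1(b), $w_Q(a+\tau v)=w_Q(a)+\tau\dot w_Q$ for small $\tau\ge0$, with $\dot w_Q\ne0$. Hence

$$D(a+\tau v)^2=\min_Q\big\{\mu^2+2\tau\,w_Q(a)^\top H\dot w_Q+\tau^2|\dot w_Q|_H^2\big\},$$

where $Q$ runs over the finitely many cubes attaining $D(a)$. The left side is at most $\mu^2$, so one of the linear coefficients is negative. Thus $\mu>0$, and the directional derivative $D'(a;v)$ is negative.

Since $D$ is Lipschitz, its difference quotients converge uniformly in $v$ to a continuous limit. So $D(u)\le\mu-c|u-a|$ near $a$. Periodicity and compactness give finiteness and the left inequality. The right inequality follows from Lemma 3.1(a). □

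The error is governed by the arithmetic quantity

$$\Delta_h=\min_{a\in h\mathcal U}[a-y^*]\le C\sqrt h.$$

**Theorem 4.1** For every regular program and all small $h$,

$$c\Delta_h^2-Ch^2\le\zeta_\Upsilon-\zeta+\gamma\mu h\le C(\Delta_h^2+h^2),\qquad\mathrm{err}\le C(\Delta_h+h).\tag{17}$$

Moreover, there is a hole $\hat a$ such that

$$|P^\perp(\hat a-y^*)|\le C(\Delta_h^2+h^2),\qquad|\hat x-x^*|\ge c|\hat a-y^*|-Ch.\tag{18}$$

In particular, $\mathrm{err}\le Ch$ if $r=m$.

**Proof** Let $a$ attain $\Delta_h$, and put $v=P(a-y^*)$. By (16), $D_\Upsilon(y^*+v)\ge\mu h-C|P^\perp(a-y^*)|$. So (14) gives the upper bound on $\zeta_\Upsilon$.

Let $\hat a$ be a hole nearest to $\hat u$, so that $|\hat a-\hat u|\le Ch$. By (15) and (16),

$$c(\sigma^2+|\hat a-\hat u|)-Ch^2\le\zeta_\Upsilon-\zeta+\gamma\mu h.$$

By (7),

$$\Delta_h^2\le[\hat a-y^*]^2\le C(\sigma^2+|\hat a-\hat u|).$$

Together with the upper bound on $\zeta_\Upsilon$, these inequalities give (17) and the first part of (18). The second part follows from $|\hat u-y^*|\le C|\hat x-x^*|$. If $r=m$, then $\Delta_h\le Ch$. □

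In the rest of this subsection let $1\le r<m$, and put

$$\kappa=\frac m{2m-r}\in\Big(\frac12,1\Big).$$

This exponent makes a cylinder with radius $h^\kappa$ in $E$ and radius $h^{2\kappa}$ in $E^\perp$ have volume of order $h^m$.

**Lemma 4.2** Fix $H$, $\rho$ and $h$, and let $\lambda\ge1$. For all $(y^*,E)\in Y\times\mathrm{Gr}$ outside a set of measure at most $C\lambda^{-2}$:

(a) $\Delta_h\le C\lambda h^\kappa$;

(b) no hole $a$ satisfies both $|P(a-y^*)|\le\lambda^{-3m}h^\kappa$ and $|P^\perp(a-y^*)|\le\lambda^3h^{2\kappa}$.

Here $C$ depends only on $m$ and $\mathcal U$.

**Proof** Let $A=h^{1-\kappa}P+h^{1-2\kappa}P^\perp$. If $\xi\in\mathbb Z^m\setminus\{0\}$ satisfies $|A^{-1}\xi|<1/\lambda$, then

$$|P\xi|\le h^{1-\kappa}/\lambda,\qquad|\xi|\le T:=h^{1-2\kappa}/\lambda.\tag{19}$$

By (9), the set of $E$ admitting such a $\xi$ has measure at most

$$C\sum_{0<|\xi|\le T}\Big(\frac{h^{1-\kappa}}{\lambda|\xi|}\Big)^r\le C\lambda^{-r}h^{r(1-\kappa)}T^{m-r}=C\lambda^{-m}.$$

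For any other $E$, apply (8) with $v=u-y^*/h$, where $u\in\mathcal U$. We obtain a hole $a=h(\xi+u)$ with $|P(a-y^*)|\le m\lambda h^\kappa$ and $|P^\perp(a-y^*)|\le m\lambda h^{2\kappa}$. This proves (a).

For fixed $E$, the cylinder in (b) has volume $C\lambda^{-3mr+3(m-r)}h^m\le C\lambda^{-3}h^m$. There are $Ch^{-m}$ holes modulo $\mathbb Z^m$. Hence (b) fails on a set of points $y^*$ of measure at most $C\lambda^{-3}$. □

**Theorem 4.2** Fix $H$, $\rho$ and $1\le r<m$. There is a null set $Z(H)\subset Y\times\mathrm{Gr}$ with the following property. For every regular program with Hessian $H$ and $(y^*,E)\notin Z(H)$, for $h=2^{-j}$ and all large $j$,

$$c\,j^{-3m}h^{m/(2m-r)}\le|\hat x-x^*|\le\mathrm{err}\le C\,j\,h^{m/(2m-r)}.\tag{20}$$

**Proof** Apply Lemma 4.2 with $h=2^{-j}$ and $\lambda=j$. Let $Z(H)$ consist of the pairs that are exceptional for infinitely many $j$. It is null by the Borel–Cantelli lemma.

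Outside $Z(H)$, part (a) and (17) give the upper bound. By (18), $|P^\perp(\hat a-y^*)|\le Cj^2h^{2\kappa}\le j^3h^{2\kappa}$ for large $j$. Part (b) therefore forces $|\hat a-y^*|>j^{-3m}h^\kappa$. Since $\kappa<1$, the second part of (18) gives the lower bound. □

The exceptional set is also negligible in terms of the coefficients of the program.

**Corollary 4.1** Let $\omega$ range over the pairs of polynomials in $(x,y)$ of degree at most $2n+2$. Let $\Omega$ be the set of $\omega$ for which the program with objectives $(F,f)+\omega$ is regular and $\rho$ is admissible. For almost every $\omega\in\Omega$ we have $r=\min\{d,m\}$, and:

- if $1\le d<m$, then (20) holds for all large $j$;
- otherwise $\mathrm{err}=O(h)$.

**Proof** By compactness and the implicit function theorem for the KKT system of (5), the set $\Omega$ is open. Locally on $\Omega$ the active set is constant, and $x^*$, $y^*$, $H$ and $J=Dy(x^*)$ depend smoothly on $\omega$. Choose a basis matrix $\Theta\in\mathbb R^{n\times d}$ for the common kernel of the active gradients, as a smooth function of these gradients. We claim that $\Phi(\omega)=(H,y^*,J\Theta)$ is a submersion.

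Fix $\omega$, and let $(\tilde H,\tilde y,\tilde J)$ be near $(H,y^*,J)$. Put $\chi(y)=\prod_{i=1}^p|y-y^i|^2$, where $p\le n$ by (R3). Since $\chi(\tilde y)\ne0$, there is a unique quadratic polynomial $\pi(x,y)$ such that, after $\chi\pi$ is added, the follower's objective has the following data at $(x^*,\tilde y)$:

- its value, $\nabla_x$ and $\nabla^2_{xx}$ equal the former ones at $(x^*,y^*)$;
- $\nabla_y=0$, $\nabla^2_{yy}=\tilde H$ and $\nabla^2_{yx}=-\tilde H\tilde J$.

The function $\chi\pi$ and its gradient vanish at $(x^*,y^i)$ for $i\ge1$. So the values and gradients of all $f_i$ at $x^*$ are unchanged. Add a linear function of $x$ to the leader's objective to restore $\nabla\eta(x^*)$. Then $x^*$ is still the KKT point of (5), and $\Phi$ takes the value $(\tilde H,\tilde y,\tilde J\Theta)$. Both corrections depend smoothly on $(\tilde H,\tilde y,\tilde J)$ and vanish at $(H,y^*,J)$. This proves the claim.

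Submersions pull null sets back to null sets, so $J\Theta$ has full rank almost everywhere. The map $H\mapsto\mathcal U$ has a closed graph, so $\{(H,y^*,E):(y^*,E)\in Z(H)\}$ is a Borel set. By Fubini's theorem it is null. Taking the range of a matrix of full rank is also a submersion. The assertions now follow from Theorem 4.2, Theorem 4.1 and Corollary 3.1. □

In the sense of Baire category the typical behavior is different.

**Theorem 4.3** Fix $H$, $\rho$, $1\le r<m$ and a positive sequence $\epsilon_j\to0$. There is a residual subset of $Y\times\mathrm{Gr}$ such that every regular program with Hessian $H$ and with $(y^*,E)$ in this subset satisfies

$$|\hat x-x^*|\ge\epsilon_j\sqrt h,\qquad h=2^{-j},$$

for infinitely many $j$.

**Proof** We may assume that $\epsilon_j\ge1/j$. Put $\delta=\sqrt{\epsilon_jh}$. Let $O_j$ be the open set of pairs $(y^*,E)$ such that $\Delta_h<2\delta$ and no hole $a$ satisfies

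$$|P(a-y^*)|\le\delta/2,\qquad|P^\perp(a-y^*)|\le\epsilon_j^{3/4}h.\tag{21}$$

Suppose that the data of a fixed program lie in $O_j$ for infinitely many $j$. For large such $j$, (18) gives $|P^\perp(\hat a-y^*)|\le C\epsilon_jh\le\epsilon_j^{3/4}h$. Hence $|\hat a-y^*|>\delta/2$, and $|\hat x-x^*|\ge c\delta-Ch\ge\epsilon_j\sqrt h$. So it suffices to show that every nonempty open set meets $O_j$ for all large $j$.

Such an open set contains a pair $(y_0,E_0)$ in which $y_0$ is interior and $E_0$ is orthogonal to some $\xi\in\mathbb Z^m\setminus\{0\}$. Choose a unit vector $v_0\in E_0$ and a hole $a_0$ within $Ch$ of $y_0$. Put

$$v=\sqrt{1-h}\,v_0+\sqrt h\,\xi/|\xi|,\qquad E=\mathbb Rv\oplus(E_0\cap v_0^\perp),\qquad y^*=a_0-\delta v.$$

Then $(y^*,E)\to(y_0,E_0)$, $\Delta_h\le\delta$, and $P\xi=\sqrt h\,|\xi|\,v$. If a hole $a$ satisfied (21), we would have

$$|\xi|\Big(\tfrac12\epsilon_j^{1/2}-\epsilon_j^{3/4}\Big)\le\frac{\langle\xi,a_0-a\rangle}h\le|\xi|\Big(\tfrac32\epsilon_j^{1/2}+\epsilon_j^{3/4}\Big).$$

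By Lemma 4.1, the middle term belongs to a fixed finite union of cosets of $\mathbb Z$. It cannot be positive and arbitrarily small. Thus $(y^*,E)\in O_j$ for large $j$. □

### 4.2 Thin Boxes

The arithmetic obstruction disappears if the gap function is nearly constant in $m-r$ directions transversal to $E$. Write $u=(u',u'')\in\mathbb R^r\times\mathbb R^{m-r}$.

**Theorem 4.4** Let (1) be regular with $1\le r<m$. Suppose that $v\mapsto v'$ maps $E$ onto $\mathbb R^r$, and that $\rho>\sqrt r\,\|H\|$, where $\|H\|$ is the spectral norm. For an integer $q$, let $\Upsilon$ be the grid with edges $h=1/q$ in the first $r$ coordinates and $\ell=1/\lceil q^{3/2}\rceil$ in the others. Then, for large $q$,

$$\mathrm{err}\le Ch\le C'N^{-2/(3m-r)}.$$

**Proof** The second inequality follows from $N\le Cq^{r+3(m-r)/2}$. For the first, put $Bw=w'+(Hw)'/\rho$ and define a norm on $\mathbb R^r$ by

$$\|\xi\|_*=\min\{|w|_H:Bw=\xi\}.$$

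Taking $w''=0$ shows that $\|\xi\|_*\le\|H\|^{1/2}|\xi|$. Let $D_0(u')$ be the distance in this norm from $u'$ to $h(\mathbb Z+\frac12)^r$. Its maximum is $\mu_0h$, where $\mu_0$ is independent of $h$ and $0<\mu_0\le(r\|H\|)^{1/2}/2$. We claim that

$$D_0(u')^2\le D_\Upsilon(u)^2\le D_0(u')^2+C\ell^2\qquad(u\in V).\tag{22}$$

By the assumption on $\rho$, the inequality $|w|_H\le\mu_0h+C\ell$ implies $|Hw|/\rho<h/2$ for large $q$. If $w=w_Q(u)$ satisfies this inequality, the projection in (11) leaves the first $r$ coordinates unchanged. Hence

$$Bw=b'-u'.\tag{23}$$

So every box satisfies either $|w_Q(u)|_H>\mu_0h$ or (23). This proves the left half of (22).

For the right half, let $b'$ and $\bar w$ attain $D_0(u')$. The point $u'+\bar w'=b'-(H\bar w)'/\rho$ is interior to the coarse cell with center $b'$. Choose $Q\in\Upsilon$ containing $u+\bar w$, and let $w=w_Q(u)$. Then $|w''-\bar w''|\le C\ell$.

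Both $w'$ and $\bar w'$ minimize the objective of (10) over the translated coarse cell, with the remaining variables fixed at $w''$ and $\bar w''$ respectively. Strong convexity gives $|w-\bar w|\le C\ell$. (For $\rho=\infty$ we simply have $w'=\bar w'$.) Hence (23) holds, and $w-\bar w\in\ker B$. By minimality, $\bar w$ is $H$-orthogonal to $\ker B$. Thus $|w|_H^2=|\bar w|_H^2+|w-\bar w|_H^2$, which proves (22).

Since $\ell^2\le h^3$, (22) gives $D_\Upsilon(\hat u)\le\mu_0h+Ch^2$. The function $D_0$ is $h\mathbb Z^r$-periodic and $E$ projects onto $\mathbb R^r$. So there is $v\in E$ with $|v|\le Ch$ and $D_\Upsilon(y^*+v)\ge\mu_0h$. Comparing (14) and (15) gives $\sigma^2\le Ch^2$. □

The condition on $E$ holds on an open subset of $\mathrm{Gr}$ of full measure. The subdivision depends on the program only through $m$ and $r$.

### 4.3 Optimality of the Exponent

A *product subdivision* is the product of $m$ arbitrary partitions of $[0,1]$ into intervals. Let $1\le r<m$, let $X$ be the unit ball of $\mathbb R^r$, and consider

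$$F=|x|^2+(y-y^*-Jx)_1,\qquad f=\tfrac12|y-y^*-Jx|^2,\qquad(y^*,J)\in\mathcal Y\times\mathcal J.\tag{24}$$

Here $\mathcal Y$ is an open cube and $\mathcal J$ is a nonempty bounded open set of $m\times r$ matrices of rank $r$. We require that all sets $y^*+JX$ lie in $Y$, at distance at least $c_0>0$ from its boundary. These programs are regular, with solution $(0,y^*)$, $H=I$ and $E=\operatorname{range}J$. As before, $\rho\in(0,\infty]$ is prescribed.

**Theorem 4.5** Let $\delta>0$. Suppose that, for every program (24), the relaxation (4) built on $\Upsilon$ has a global solution with $\mathrm{err}\le\delta$.

(a) If $\Upsilon$ is a product subdivision, then $\delta\ge cN^{-2/(3m-r)}$.

(b) If $\rho=\infty$ and $\Upsilon$ is arbitrary, then $\delta\ge c(1+\nu)^{-2/(3m-r)}$, where $\nu$ is the number of vertices of the Voronoi diagram of the barycenters. For $m=2$ we have $\nu\le2N$, so the bound in (a) then holds for all subdivisions.

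The constant $c$ depends only on $\mathcal Y$, $\mathcal J$ and $\rho$.

**Proof** We may assume that $\delta$ is small and, after shrinking $\mathcal J$, that $|Jx|\ge c|x|$. In this proof write $D=D_\Upsilon$, and let $e_1$ denote a first coordinate vector.

*Step 1: large values of $D$ propagate.* The constraint of (4) is $|y-y^*-Jx|\le D(y^*+Jx)$. Take a solution with $\mathrm{err}\le\delta$. Since $\hat y$ is interior to $Y$, it minimizes $y_1$ over the whole ball. Hence $D(y^*+J\hat x)=|\hat y-y^*-J\hat x|\le C_1\delta$, and the optimal value is $|\hat x|^2-D(y^*+J\hat x)$.

For any $x\in X$, the point $y=y^*+Jx-\min\{D(y^*+Jx),c_0\}e_1$ is feasible. Therefore

$$\min\{D(y^*+Jx),c_0\}\le D(y^*+J\hat x)+|x|^2.$$

Taking $x=0$ shows that $D\le C_1\delta$ on $\mathcal Y$. Next let $u$ and $u+J\xi$ lie in $\mathcal Y$, with $|\xi|\le1$. Taking $y^*=u+J\xi$ and $x=-\xi$, we find $\tilde\xi$ such that

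$$|\tilde\xi-\xi|\le\delta,\qquad D(u+J\tilde\xi)\ge D(u)-|\xi|^2.\tag{25}$$

*Step 2: a cube with few peaks.* In case (a), Lemma 3.1(c) gives $D(u)^2=\sum_id_i(u_i)^2$. Here $d_i$ is the minimum of $N_i$ convex piecewise linear functions, each with a unique minimizer and with slopes of modulus at least $\theta$, and $\prod_iN_i=N$. So $d_i$ has at most $N_i$ local maximizers. Let $W$ be the product of these sets of maximizers. In case (b), let $W$ be the set of Voronoi vertices.

Let $L$ be a constant, to be fixed below. By averaging, the middle half of $\mathcal Y$ contains a closed cube $K$ of edge $2L\delta$ with

$$|W\cap K|\le C_L|W|\delta^m.$$

Let $u_0$ be its center, and let $M=\max_KD\le C_1\delta$.

*Step 3: nearly maximal points in every direction.* Fix $m$ matrices in $\mathcal J$ whose first columns form a basis of $\mathbb R^m$. Expand in this basis the vector from a maximizer of $D$ on $K$ to $u_0$. Applying (25) once for each term, we reach a point $u$ with

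$$|u-u_0|\le C_2\delta,\qquad D(u)\ge M-C_L\delta^2.$$

The constant $C_2$ does not depend on $L$, and all intermediate points lie in $\mathcal Y$ for small $\delta$.

For each $J\in\mathcal J$, apply (25) once more with $\xi=2\delta e_1$. This gives $u_J\in u+\operatorname{range}J$ with

$$|u_J-u|\ge c\delta,\qquad|u_J-u_0|\le C_3\delta,\qquad D(u_J)\ge M-C_L\delta^2,$$

where $C_3$ does not depend on $L$. Now fix $L=C_3+2C_1+1$. Then $u_J\in K$ and

$$0\le M^2-D(u_J)^2\le C\delta^3.\tag{26}$$

*Step 4: each $u_J$ lies within $C\delta^{3/2}$ of $W\cap K$.* In case (a), $M^2=\sum_iM_i^2$, where $M_i$ is the maximum of $d_i$ on the $i$th side of $K$. By (26), $M_i-d_i((u_J)_i)\le C\delta^{3/2}$. Moving uphill from $(u_J)_i$ raises $d_i$ at rate at least $\theta$, and the ends of the side are at distance at least $\delta$. So a local maximizer is reached within distance $C\delta^{3/2}$.

In case (b), let $b$ be a barycenter nearest to $u_J$. Its Voronoi cell is convex, and $D\le C_1\delta$ on $\mathcal Y$. Hence the cell lies within $C_1\delta$ of $b$, and so inside $K$. Write $u_J=\sum_i\lambda_iv_i$ as a convex combination of its vertices. Then

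$$\sum_i\lambda_i|v_i-u_J|^2=\sum_i\lambda_i|v_i-b|^2-|u_J-b|^2\le M^2-D(u_J)^2\le C\delta^3.$$

*Step 5: counting.* For every $J\in\mathcal J$ there is now $z\in W\cap K$ with $|z-u|\ge c\delta$ and $\operatorname{dist}(z-u,\operatorname{range}J)\le C\delta^{3/2}$. By (9), a single $z$ serves a set of subspaces of measure at most $C\delta^{(m-r)/2}$. The ranges of the matrices in $\mathcal J$ form a nonempty open subset of $\mathrm{Gr}$. Therefore

$$c\le|W|\,\delta^{m+(m-r)/2},$$

which proves both statements. □

**Corollary 4.2** Let $\Upsilon_j$ be product subdivisions with $N_j\to\infty$ boxes, and let $\alpha>2/(3m-r)$. Then there is a program (24) for which no sequence of global solutions of (4) has error $O(N_j^{-\alpha})$.

**Proof** For fixed $j$, the feasible set of (4) depends continuously on $(y^*,J)$. By Berge's theorem, the least error $\delta_j(y^*,J)$ of a global solution is lower semicontinuous. If the assertion failed, the closed sets $\{\sup_jN_j^\alpha\delta_j\le k\}$, $k\in\mathbb N$, would cover $\mathcal Y\times\mathcal J$. By Baire's theorem, one of them would contain a smaller set of the same product form. This contradicts Theorem 4.5(a). □

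If $\rho>\sqrt r$ and the upper $r\times r$ blocks of the matrices in $\mathcal J$ are invertible, then every program (24) satisfies the hypotheses of Theorem 4.4. Its exponent is therefore optimal among product subdivisions.

## 5 An Example

The test problems in [11] have either one follower variable or an optimal response at a vertex of $Y$. The case $1\le r<m$ therefore does not occur among them. It does occur with one leader variable and two follower variables.

**Example 5.1** Let $X=[-\frac1{10},\frac1{10}]$, $y(x)=(\frac13+x,\ \frac13+\sqrt2x)$, and

$$F(x,y)=x^2-x+y_1-\tfrac13,\qquad f(x,y)=-\tfrac18\exp(-4|y-y(x)|^2).$$

The follower's objective is nonconvex on $Y$. Its Hessian is at least $-2e^{-3/2}I$, so $\rho=2$ is admissible. The program is regular, with $x^*=0$, $y^*=(\frac13,\frac13)$, $\zeta=0$, $H=I$, $\gamma=1$ and $E=\mathbb R(1,\sqrt2)$. Lemma 3.1(c) gives $\mathcal U=\mathbb Z^2$ and $\mu=\sqrt2/3$.

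For $\xi\in\mathbb Z^2\setminus\{0\}$, the integers $\xi_1^2-2\xi_2^2$ and $2\xi_1^2-\xi_2^2$ are nonzero. Hence

$$|P\xi|\,|\xi|\ge c,\qquad|P^\perp\xi|\,|\xi|\ge c.$$

Since $\kappa=2/3$, the first inequality rules out (19) for a large constant $\lambda$. The proof of Lemma 4.2 then gives $\Delta_h\le Ch^{2/3}$.

For $h=2^{-j}$, the vector $3(\hat a-y^*)/h$ is a nonzero integer vector. The second inequality and (18) give $|\hat a-y^*|\ge ch^2/h^{4/3}$. By Theorem 4.1, for large $j$,

$$c\,h^{2/3}\le|\hat x|\le C\,h^{2/3},\qquad\zeta_\Upsilon=-\tfrac{\sqrt2}3h+O(h^{4/3}).$$

Thus $N$ dyadic squares locate the solution with an error of exact order $N^{-1/3}$. The rectangles of Theorem 4.4 give $O(N^{-2/5})$.

## 6 Conclusions

For regular programs and cubical subdivisions, the optimal value of the piecewise convexification converges at order $h$. When $1\le r<m$, the solutions typically converge more slowly, at a rate set by Diophantine approximation. Under the hypotheses of Theorem 4.4, thin boxes remove this dependence and locate the solution faster, although their longest edge is larger for the same $N$.

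Our results concern global solutions of (4), a fixed $\rho$, and subdivisions chosen in advance. They do not cover the adaptive splitting rule of [11], or relaxations that also impose the follower's stationarity condition on $y$. Apart from Theorem 4.5(b), we do not know whether subdivisions without product structure can exceed the exponent $2/(3m-r)$.
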